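# Error Amplification in Latent Data Assimilation: How Accurate Must a Stable Linear–Gaussian Latent Model Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent filter inherits the reconstruction and forecast errors of its representation. We ask how small these errors must be for it to estimate unobserved variables nearly as well as the optimal filter of the true system. We consider bounded physical states, Gaussian observation noise, stable linear–Gaussian latent dynamics, and any locally Lipschitz decoder with a finite averaged Fisher matrix. Forecast error is measured by a relative entropy rate. For the exact Bayes filter of the latent model, we bound the long-run excess error in terms of the reconstruction error and an amplified model error. At a fixed latent correlation time, the amplification factor is exponential in an effective dimension of the averaged Fisher matrix and logarithmic in the latent dimension. It depends on the decoder and sensor in no other way. The exponential is necessary in the worst case. For every prescribed Fisher matrix of large effective dimension, we construct a representation and two sensors with that matrix for which an exponentially small change in the process-noise covariance decides which sensor recovers the state and which is blind. No rule can reliably rank these two sensors from a fully observed trajectory of subexponential length.

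## 1 Introduction

Latent data assimilation replaces a physical model by learned dynamics in a smaller space and a decoder that returns to physical variables. Linear latent dynamics are a common choice [13, 15, 16]. Training makes the reconstruction and forecast errors small. The filter then applies the imperfect model at every update, and it must infer most of the state from channels that observe other variables. Experiments show that forecast accuracy and assimilation accuracy can rank the same models differently [15]. How accurate must a representation be before good assimilation is guaranteed?

Qu and Gentine [13] approach the relation between representation and assimilation by comparing sensors for a fixed decoder. They show that two sensors can share an averaged observation Fisher matrix and still give different errors in the extended Kalman filter (EKF). They therefore rank sensors by the errors measured on a calibration trajectory. Their results leave open what the averaged matrix does control for a nonlinear decoder, and whether calibration can be misled as well.

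The difficulty lies in the unobserved variables. Relative entropy readily controls errors in the predicted observations [2]. Uniform-in-time bounds for the full state usually require the filter to forget its past [9]. Standard forgetting rates rest on minorization constants, which typically deteriorate with dimension [1, 5, 8], or on log-concave likelihoods [19], which a nonlinear decoder generally does not provide.

We show that, for stable linear–Gaussian latent dynamics, the averaged Fisher matrix supplies the missing control. Its effective dimension $d_{\rm eff}$ counts the latent directions whose averaged sensitivity exceeds the noise over one correlation time, with partial credit for weaker directions. At a fixed correlation time, the Bayes filter of a $k$-dimensional latent model forgets its initial state on a time scale at most $\log(2k)\,e^{O(1+d_{\rm eff})}$ (Theorem 3.1). For bounded physical states, the same factor bounds the amplification of model error, measured in relative entropy, into long-run physical error (Theorem 3.2). Neither result needs injectivity, observability, or a curvature bound.

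The exponential also occurs on every Fisher fibre of large effective dimension. For any such matrix, we construct a model and two sensors whose ranking is decided by a change of size $e^{-\Omega(d_{\rm eff})}$ in the process-noise covariance (Theorem 4.1). The tie between these sensors cannot be broken by a more refined score. Any rule needs an exponentially long trajectory to rank them reliably.

At a fixed correlation time, the worst-case tolerance for model error is therefore $e^{-\Theta(d_{\rm eff})}$, up to logarithmic factors in $k$ (Corollary 4.2). The upper bounds concern the exact latent Bayes filter, and the lower bound applies to every filter.

## 2 Setup

The physical state $x_t\in\mathbb R^d$ takes values in a compact convex set $\mathcal K$ of diameter $\Delta$. We make no assumption on its dynamics. A latent sequence $z_t\in\mathbb R^k$ is defined jointly with it. The usual choice is $z_t=E(x_t)$, but the encoder may be stochastic or use the whole trajectory. A sensor gives $y_t=Hx_t+\eta_t$, where the noise is i.i.d. $\mathcal N(0,R)$, $R\succ0$, and independent of both sequences. We write $\mathbb P$ for this joint law.

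The filter uses a different law $\mathbb Q$, the stationary solution of

$$z_{t+1}=Mz_t+w_t,\qquad y_t=HD(z_t)+\eta_t,\qquad w_t\sim\mathcal N(0,Q_z). \tag{1}$$

Here the noises are independent, $M$ has spectral radius below one, $Q_z\succ0$, and the decoder $D$ is locally Lipschitz. We choose latent coordinates in which the stationary law is $\gamma=\mathcal N(0,I_k)$. Then $MM^\top+Q_z=I$, so $\|M\|_{\rm op}<1$. Fix $\rho\in(0,1)$ with $\|M\|_{\rm op}\le\rho$, and call $\tau=1/(1-\rho)$ the correlation time.

**Definition 2.1 (Effective Fisher dimension).** Assume that

$$\bar F(H):=\mathbb E_{z\sim\gamma}\big[J_D(z)^\top H^\top R^{-1}HJ_D(z)\big]$$

is finite, with eigenvalues $\lambda_1\ge\dots\ge\lambda_k$. Set

$$d_{\rm eff}:=\sum_i\min\{\tau\lambda_i,1\},\qquad d_{\rm eff}^+:=\sum_i\min\{\tau\lambda_i,\tau^2\}.$$

This is the averaged matrix of [13], with the model's stationary law as the reference. Sensors with the same matrix form a *Fisher fibre*. We have $d_{\rm eff}\le d_{\rm eff}^+\le\tau^2d_{\rm eff}$, and the two are equal when $\tau\lambda_1\le1$. Both stay bounded as the observation noise tends to zero.

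**Definition 2.2 (Model error).** The reconstruction error and the model error are

$$\varepsilon_r^2:=\limsup_{T}\frac1T\sum_{t=1}^T\mathbb E_{\mathbb P}\|x_t-D(z_t)\|^2,$$

$$\mathcal E:=\limsup_T\frac1T\Big[\mathrm{KL}(\mathbb P_{z_{0:T}}\|\mathbb Q_{z_{0:T}})+\frac12\sum_{t=1}^T\mathbb E_{\mathbb P}\|R^{-1/2}H(x_t-D(z_t))\|^2\Big].$$

The first part of $\mathcal E$ is the excess log-loss of the latent forecast over the best forecast from the latent past. The second is the observed reconstruction error in noise units.

Let $f(z)$ be the projection of $D(z)$ onto $\mathcal K$. The *latent Bayes filter* computes $\pi_t=\mathbb Q(z_t\in\cdot\mid y_{1:t})$ from the true observations and reports $\hat x_t=\pi_t(f)$. For any causal estimate, write

$$\mathrm{FE}(\hat x):=\limsup_T\frac1T\sum_{t=1}^T\mathbb E_{\mathbb P}\|x_t-\hat x_t\|^2.$$

The optimal error $\mathrm{FE}^\star(H)$ is attained by $\mathbb E_{\mathbb P}[x_t\mid y_{1:t}]$. The model predicts the error

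$$\mathrm{FE}^{\rm mod}(H):=\lim_n\mathbb E_{\mathbb Q}\|f(z_n)-\pi_n(f)\|^2,$$

where the sequence is nonincreasing by stationarity.

## 3 From model error to physical accuracy

A filter can accumulate a small error for as long as it remembers old observations. We measure its memory by comparing it with a filter that is told the initial state,

$$\beta(n):=\mathbb E_{\mathbb Q}\,\big\|\mathbb Q(z_n\in\cdot\mid z_0,y_{1:n})-\mathbb Q(z_n\in\cdot\mid y_{1:n})\big\|_{\rm TV}.$$

Total variation is normalized to lie in $[0,1]$. Observations can preserve information that the dynamics alone would erase. How long can they preserve it?

**Theorem 3.1 (Fisher bound on filter memory; App. B).** *There is a universal constant $C$ such that every model (1) with finite $\bar F(H)$ satisfies*

$$\beta(n)\le4e^{-n/\kappa(H)}\quad\text{for all }n\ge1,\qquad \kappa(H):=C\tau\log(2k\tau)\,e^{Cd_{\rm eff}^+}. \tag{2}$$

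The proof treats strongly and weakly observed directions differently. In the strong directions, process noise lets two posterior trajectories meet between observations, at a cost determined by the number of these directions. In the weak directions, we move the trajectories themselves, and the averaged Fisher matrix bounds the resulting loss of likelihood.

The next theorem lets the filter run indefinitely on data from the true system.

**Theorem 3.2 (Accuracy sufficient for assimilation; App. C).** *In the setting of §2, suppose $\mathcal E\le1$. For a universal constant $C'$, set*

$$B(H):=\varepsilon_r+C'\Delta\sqrt{\kappa(H)\,\mathcal E\log(e/\mathcal E)},$$

*with $B(H)=\varepsilon_r$ when $\mathcal E=0$. The latent Bayes filter satisfies*

$$\mathrm{FE}(\hat x)\le\mathrm{FE}^\star(H)+B(H)^2. \tag{3}$$

*The model's prediction of the optimal error satisfies*

$$\Big|\sqrt{\mathrm{FE}^\star(H)}-\sqrt{\mathrm{FE}^{\rm mod}(H)}\Big|\le B(H). \tag{4}$$

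Equation (3) covers every physical coordinate, including those the sensor never observes. Equation (4) gives a guarantee for sensor selection. Within a finite library on which $\mathcal E\le1$, the minimizer of $\mathrm{FE}^{\rm mod}$ has optimal RMSE within $2\max_HB(H)$ of the best sensor.

## 4 Exponential amplification on a Fisher fibre

Can a decoder actually produce the exponential in (2)? Consider a sensor that determines many latent features up to one common sign. The features are correlated in time, so the filter can align the signs at successive updates. With many features, the alignment holds for an exponentially long time. During that time, the filter can resolve the common sign from an exponentially weak asymmetry in the dynamics. Its answer then depends on the model having that asymmetry right.

**Theorem 4.1 (Reversed rankings with a prescribed Fisher matrix; App. D).** *Fix $\rho_0\in(0,1)$ and $\delta\in(0,1/2)$. There are $c,d_0>0$, depending only on $\rho_0$ and $\delta$, with the following property. Let $\rho\in[\rho_0,1)$, $M=\rho I_k$, and $Q_z=(1-\rho^2)I_k$. Let $F\succeq0$ be any $k\times k$ matrix with $d_{\rm eff}\ge d_0$.*

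*Then there is a smooth injective decoder whose range has diameter at most $42$, and there are two coordinate sensors with a common noise covariance and*

$$\bar F(H_1)=\bar F(H_2)=F.$$

*There are also four stationary systems $\mathbb P_j^\pm$, $j\in\{1,2\}$, with $x_t=D(z_t)$, whose latent dynamics differ from (1) only in the process-noise covariance. Each has $\varepsilon_r=0$, $\mathcal E\le e^{-cd_{\rm eff}}$, and $\mathbb E\|x_t\|^2\le1+\delta$. They satisfy the following.*

*(a) Under $\mathbb P_j^\pm$, we have $\mathrm{FE}^\star(H_j)\le\delta$ and $\mathrm{FE}^\star(H_{3-j})\ge1-\delta$.*

*(b) For every filter using $H_j$, its errors under $\mathbb P_j^+$ and $\mathbb P_j^-$ obey $\sqrt{\mathrm{FE}^+}+\sqrt{\mathrm{FE}^-}\ge2\sqrt{1-\delta}$.*

*(c) Suppose a rule selects a sensor from the representation and at most $\delta^2e^{cd_{\rm eff}}$ consecutive, exactly observed physical states. Under at least one of $\mathbb P_1^+$ and $\mathbb P_2^+$, it selects the worse sensor with probability at least $(1-\delta)/2$.*

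*(d) If the model itself generates the data, both sensors have $\mathrm{FE}^\star\ge1$. Yet for either sensor, the Bayes filter initialized at the true state has mean-squared error at most $\delta$ at every time $t\le e^{cd_{\rm eff}}$.*

For small $\delta$, part (b) has a sharp consequence. The optimal filter for $\mathbb P_j^+$ is nearly exact on that system, but on $\mathbb P_j^-$ its error is almost four times the climatological variance. Part (c) applies to geometric scores and calibration scores alike. Part (d) shows that a calibration run started from a known state can make a blind sensor appear nearly perfect.

To compare the two bounds, define the *tolerance* $\mathcal E^\star(F,\rho)$ as the supremum of those $\epsilon\le1$ with the following property. For every model with $\|M\|_{\rm op}\le\rho$, every sensor with $\bar F(H)=F$, and every system with $\varepsilon_r=0$ and $\mathcal E\le\epsilon$, the latent Bayes filter has excess error at most $10^{-4}\Delta^2$.

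**Corollary 4.2 (Worst-case tolerance).** *Let $c,d_0$ be the constants of Theorem 4.1 for $\delta=1/4$. If $\rho\ge\rho_0$ and $d_{\rm eff}\ge d_0$, then for a universal $C''$,*

$$c\,d_{\rm eff}\;\le\;\log\frac1{\mathcal E^\star(F,\rho)}\;\le\;C''(1+d_{\rm eff}^+)+2\log\big(\tau\log(2k\tau)\big).$$

*Proof.* By parts (a) and (b), the excess error is at least $1/2>10^{-4}\cdot42^2$ under one of $\mathbb P_1^\pm$. This gives the first inequality. Since $\mathcal E\log(e/\mathcal E)\le2\sqrt{\mathcal E}$, equation (3) gives $\mathcal E^\star\ge\min\{1,(2\cdot10^4C'^2\kappa)^{-2}\}$, and the second follows. □

At fixed $\tau$, both sides are of order $d_{\rm eff}$, apart from the $\log\log k$ term. When $\tau\lambda_1\le1$, both leading terms are of order $\tau\operatorname{tr}F$, with constants that stay bounded as $\rho\to1$.

## 5 Discussion

For nonlinear decoders, the averaged Fisher matrix does not determine which sensor is better. It does determine the exponential order of the worst-case sensitivity to model error, at a fixed correlation time. A larger matrix, which classical design criteria favor, lowers the model error that can be tolerated without further knowledge of the decoder.

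The same scale limits calibration. In the model, the effect of a known initial state disappears after a multiple of $\kappa(H)$ steps, and Theorem 4.1 shows that an exponentially long wait can be necessary. Any guarantee with polynomial dependence on $d_{\rm eff}$ must use information beyond the averaged matrix. Our construction suggests examining the approximate symmetries of the observation map.

# Appendix

## A Related work and limitations

### A.1 Extended related work

**How fast does a filter forget?** Van Handel [18] proves stability for ergodic signals with nondegenerate observations, and Tong and van Handel [17] treat infinite-dimensional signals. These results give no rate. Rates are available under mixing or local Doeblin conditions [1, 5, 8] and for log-concave likelihoods [19]. We use the coupling of conditional Markov chains from [6, 8]. Our contribution to this method is Lemma B.1, which obtains the coupling probability from the averaged Fisher matrix. Splitting that matrix into strong and weak directions comes from likelihood-informed dimension reduction [3]. The reversed relative entropy in the lemma is a form of lautum information [12].

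**Model error.** Le Gland and Oudjane [9] derive uniform approximation bounds from forgetting under mixing conditions. González et al. [7] analyze misspecified dynamics with correctly specified likelihoods. Theorem 3.2 allows errors in both, and the true system need not be Markov. For latent autoencoders, Tong et al. [16] bound the reconstruction and prediction losses after training. Our question concerns the effect of the remaining errors on the filter.

**Symmetry and long memory.** Rebeschini and van Handel [14] show that a sign symmetry of the observations can destroy filter stability in infinite dimension. Appendix D uses a finite-dimensional version of their mechanism. We realize it with a prescribed Fisher matrix and turn the long memory into sensitivity to $Q_z$.

### A.2 Limitations

The upper bounds are not guarantees for the EKF, and their universal constants are too large for numerical certification. Small $\mathcal E$ requires an accurate forecast distribution, which is stronger than a small mean-squared prediction error. The lower bound uses $M=\rho I$ and a constructed decoder, so it does not describe a typical trained model. When both $\tau$ and $\tau\lambda_1$ are large, the two exponents can differ by a factor as large as $\tau^2$. We do not determine the correct order in that regime.

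## B The Fisher bound on filter memory

All expectations in this appendix are under $\mathbb Q$. Put $h=R^{-1/2}HD$ and whiten the observations, so that $y_t=h(z_t)+\eta_t$ with standard Gaussian noise. Rotate the latent coordinates to make $\bar F$ diagonal. Set

$$\ell=\lceil\tau\log(100k\tau)\rceil,\qquad L=3\ell,$$

so that $\rho^\ell\le1/(100k\tau)$.

We use three facts. First, $Q_z\succeq(1-\rho^2)I\succeq I/\tau$. Second, the covariance of any finite latent path has operator norm at most $\sum_{j\in\mathbb Z}\rho^{|j|}\le2\tau$. Third, the Gaussian Poincaré inequality [10] gives, for $X\sim\mathcal N(a,\Sigma)$,

$$\mathbb E\|h(X)-\mathbb Eh(X)\|^2\le\mathbb E\operatorname{tr}\big(J_h(X)^\top J_h(X)\Sigma\big). \tag{5}$$

### B.1 A common reference law inside a block

With independent standard Gaussian vectors $\xi_t$, define

$$\bar m_t=\tfrac12(Mz_t+z_{t+1}),\qquad m_t=\bar m_t+\tfrac12Q_z^{1/2}\xi_t.$$

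The increments $m_t-Mz_t$ and $z_{t+1}-m_t$ equal $\frac12(w_t\pm Q_z^{1/2}\xi_t)$. They are independent of each other and of the past. Inserting $m_t$ between $z_t$ and $z_{t+1}$ therefore gives a Markov chain with an additional unobserved state.

**Lemma B.1 (Reverse entropy bound).** *There are a time $t\in\{\ell,\dots,2\ell-1\}$ and a nonrandom probability law $\nu$ such that*

$$\mathbb E\,\mathrm{KL}\big(\nu\,\big\|\,\mathcal L(m_t\mid z_0,z_L,y_{1:L-1})\big)\le S:=1+48d_{\rm eff}^+.$$

*Proof.* Write $z=z_{0:L}$ and $Y=y_{1:L-1}$. Unless stated otherwise, $t$ ranges over $\{\ell,\dots,2\ell-1\}$ and $s$ over $\{1,\dots,L-1\}$.

**Step (i). Conditioning on the strong directions.** Let $r$ count the eigenvalues above $\tau$. Let $\mathcal G$ be generated by $z_0$, $z_L$, and the first $r$ coordinates of every $z_s$.

The covariance of $(z_0,z_L)$ is at least $I/2$. Gaussian regression therefore gives $\mathbb E\|\mathbb E[z_t\mid z_0,z_L]\|^2\le4k\rho^{2\ell}$ for $\ell\le t\le2\ell$. The vector $\mathbb E[z\mid\mathcal G]-\mathbb E[z\mid z_0,z_L]$ is uncorrelated with the endpoints. Its covariance has rank at most $rL$ and norm at most $2\tau$. The map $z_{\ell:2\ell}\mapsto(\bar m_t)_t$ is a linear contraction. Hence $\mu_t:=\mathbb E[\bar m_t\mid\mathcal G]$ satisfies

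$$\sum_t\mathbb E\|\mu_t\|^2\le8\ell k\rho^{2\ell}+2\tau rL. \tag{6}$$

Let $\theta_t$ be the projection of $\bar m_t-\mu_t$ onto the eigenspaces of its covariance with eigenvalues at least $1/8$. We have $\operatorname{Cov}(\bar m_t)=MM^\top+Q_z/4\succeq I/4$. In each discarded eigendirection, the variance of $\mu_t$ thus exceeds that of $\bar m_t-\mu_t$. Consequently,

$$\mathbb E\|\bar m_t-\theta_t\|^2\le2\,\mathbb E\|\mu_t\|^2. \tag{7}$$

**Step (ii). Resampling $\theta_t$.** Fix $t$, and let $\mathcal R$ be generated by $z-\mathbb E[z\mid\theta_t]$. It is independent of $\theta_t$ and contains every linear function of $z$ that is uncorrelated with $\theta_t$. In particular, $z_0$, $z_L$, and $\bar m_t-\theta_t$ are $\mathcal R$-measurable.

Let $\theta'$ be an independent copy of $\theta_t$. Let $z'$ be the path obtained by replacing $\theta_t$ with $\theta'$ while keeping $\mathcal R$ fixed. Let $\phi$ be the density of $\mathcal L(\theta_t\mid\mathcal R,Y)$ with respect to $\mathcal L(\theta_t)$. Since $\mathbb E\log\phi(\theta_t)\ge0$, Bayes' formula gives

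$$\begin{aligned}\mathbb E\,\mathrm{KL}\big(\mathcal L(\theta_t)\,\|\,\mathcal L(\theta_t\mid\mathcal R,Y)\big)&\le\mathbb E\log\frac{\phi(\theta_t)}{\phi(\theta')}\\&=\frac12\sum_s\mathbb E\|h(z_s)-h(z_s')\|^2\le\sum_s\operatorname{tr}(\bar FC_{s,t}),\end{aligned}$$

where $C_{s,t}=\operatorname{Cov}(\mathbb E[z_s\mid\theta_t])$. The last step applies (5) conditionally on $\mathcal R$ and then uses $z_s\sim\gamma$.

Let $\nu_t=\mathcal L(\theta_t+\frac12Q_z^{1/2}\xi_t)$. Given $(\mathcal R,Y)$, the state $m_t$ is the sum of $\theta_t$ and an independent Gaussian with mean $\bar m_t-\theta_t$ and covariance $Q_z/4$. A shift $a$ of that Gaussian has relative entropy $2a^\top Q_z^{-1}a\le2\tau\|a\|^2$. Data processing and (7) give

$$\mathbb E\,\mathrm{KL}\big(\nu_t\,\|\,\mathcal L(m_t\mid\mathcal R,Y)\big)\le\sum_s\operatorname{tr}(\bar FC_{s,t})+4\tau\,\mathbb E\|\mu_t\|^2. \tag{8}$$

By convexity, (8) remains true when we condition only on $(z_0,z_L,Y)$.

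**Step (iii). Averaging over $t$.** The stacked vector $(\theta_t)_t$ is a linear contraction of $z-\mathbb E[z\mid\mathcal G]$, so its covariance has norm at most $2\tau$. For each coordinate $i$,

$$\sum_t(C_{s,t})_{ii}\le8\sum_t\|\operatorname{Cov}(\theta_t,z_{s,i})\|^2\le16\tau.$$

For $i\le r$ the sum is zero, because $z_{s,i}$ is $\mathcal G$-measurable. By (6), the average of the right side of (8) over the $\ell$ values of $t$ is at most

$$48\tau\sum_{i>r}\lambda_i+32\tau k\rho^{2\ell}+24\tau^2r\le1+48d_{\rm eff}^+.$$

At least one $t$ satisfies this bound. □

### B.2 Proof of Theorem 3.1

Let $N=\lfloor n/L\rfloor$, $X_j=z_{jL}$, and now $Y=y_{1:n}$. In each block from $X_{j-1}$ to $X_j$, insert the unobserved state $m^{(j)}$ at the position given by Lemma B.1. Conditional on $Y$, the sequence $X_0,m^{(1)},X_1,\dots,X_N,z_n$ is Markov.

The law of $m^{(j)}$ given $(X_{j-1},X_j,Y)$ depends only on the endpoints and interior observations of block $j$. Call the block *good* if

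$$\mathrm{KL}\big(\nu\,\|\,\mathcal L(m^{(j)}\mid X_{j-1},X_j,Y)\big)\le1000S.$$

By Markov's inequality, a block is bad with probability at most $10^{-3}$. Let $q_j(x)$ be its probability of being good given $X_{j-1}=x$ and $Y$.

**Overlap of the transitions.** Suppose $q_j(x),q_j(x')\ge1/2$. Restrict each conditional law of $m^{(j)}$ to good right endpoints and normalize, obtaining $\mu$ and $\mu'$. The original laws dominate $\mu/2$ and $\mu'/2$. Convexity gives $\mathrm{KL}(\nu\|\mu),\mathrm{KL}(\nu\|\mu')\le1000S$. By Cauchy–Schwarz and Jensen's inequality under $\nu$,

$$2\int\min(d\mu,d\mu')\ge\Big(\int\sqrt{d\mu\,d\mu'}\Big)^2\ge e^{-2000S}.$$

The two laws of $m^{(j)}$ thus have common mass at least $\alpha:=e^{-2000S}/4$. The same holds for the two laws of $X_j$, since they are obtained by applying a common kernel.

**Coupling.** Given $Y$, draw $X_0$ and $X_0'$ independently from $\mathcal L(z_0\mid Y)$. Advance them with the conditional transitions, using a maximal coupling at each step. Each copy has the model's joint law with $Y$. By convexity and data processing, $\beta(n)\le\Pr(X_N\ne X_N')$.

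Let $N_j$ count the indices $i\le j$ with $q_i(X_{i-1}),q_i(X_{i-1}')\ge1/2$. Then $\mathbf 1\{X_j\ne X_j'\}(1-\alpha)^{-N_j}$ is a supermartingale. With $W=\#\{j\le N:q_j(X_{j-1})<1/2\}$, we obtain

$$\beta(n)\le e^{-\alpha N/2}+2\Pr(W>N/4). \tag{9}$$

**Counting bad blocks.** Let $V$ be the number of bad blocks. Given $Y$ and $X_{0:j-1}$, the mean of $2^{-\mathbf 1\{j\text{ bad}\}}$ is $(1+q_j)/2$. This is at most $3/4$ when $q_j<1/2$. Hence $\mathbb E[2^{-V}(4/3)^W]\le1$, and Cauchy–Schwarz gives

$$\mathbb E(4/3)^{W/2}\le(\mathbb E2^V)^{1/2}.$$

Given $X_{0:N}$, the blocks are independent. Let $b(x,x')$ be the probability of a bad block with endpoints $x,x'$, and let $p$ be the density of $(X_0,X_1)$ with respect to $\gamma\otimes\gamma$. Then

$$\mathbb E2^V=\langle1,(K_p+K_{bp})^N1\rangle_{L^2(\gamma)},$$

where $K_g$ is the integral operator with kernel $g$. The Markov operator $K_p$ has norm one. A Gaussian integral gives $\|p-1\|_2^2=\det(I-M^L(M^L)^\top)^{-1}-1\le10^{-10}$. Since $0\le b\le1$ and $\int bp\le10^{-3}$,

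$$\|K_{bp}\|\le\|b\|_2+\|p-1\|_2\le\sqrt{10^{-3}+10^{-5}}+10^{-5}<0.04.$$

It follows that $\Pr(W>N/4)\le(4/3)^{-N/8}1.04^{N/2}\le e^{-N/100}$. Equation (9) now gives

$$\beta(n)\le3e^{-\alpha N/2}\le4e^{-\alpha n/(2L)}.$$

Finally, $2L/\alpha=8Le^{2000S}\le\kappa(H)$ for a large enough universal $C$. □

## C How model error reaches the physical estimate

We compare both the true and the latent filter with a filter that uses only a recent window. We use the Hellinger distance $\mathrm{Hel}(\mu,\nu)=\|\sqrt{d\mu}-\sqrt{d\nu}\|_2$. It satisfies $\mathrm{TV}\le\mathrm{Hel}$ and $\mathrm{Hel}^2\le\min\{2\,\mathrm{TV},\mathrm{KL}\}$. The triangle inequality in $L^2$ also gives

$$\big|\sqrt{\mu(g)}-\sqrt{\nu(g)}\big|\le\mathrm{Hel}(\mu,\nu)\qquad\text{for }0\le g\le1. \tag{10}$$

### C.1 The latent marginal stays close to the reference

**Lemma C.1 (One perturbed transition).** *For any pair $(z,z')$ of random vectors, let $e=\mathbb E\,\mathrm{KL}(\mathcal L(z'\mid z)\|\mathcal N(Mz,Q_z))$. Then*

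$$\mathrm{KL}(\mathcal L(z')\|\gamma)\le\rho\,\mathrm{KL}(\mathcal L(z)\|\gamma)+2e.$$

*Proof.* Let $K$ be the transition operator of (1). Nelson's theorem [11] states that $\|K\varphi\|_{L^q(\gamma)}\le\|\varphi\|_{L^p(\gamma)}$ for $1<p\le q$ with $\|M\|_{\rm op}^2\le(p-1)/(q-1)$. Take $p=1+\rho$ and $q=1+1/\rho$, so that $p/q=\rho$. For bounded $g$, two uses of the variational formula for relative entropy give

$$\mathbb Eg(z')\le pe+p\,\mathbb E\log Ke^{g/p}(z)\le pe+\rho\,\mathrm{KL}(\mathcal L(z)\|\gamma)+p\log\|Ke^{g/p}\|_q.$$

The last term is at most $\log\gamma(e^g)$. Subtract it and take the supremum over $g$. □

### C.2 Comparison with a finite window

Fix $n\le t$, put $s=t-n$, and let $\omega_t=\mathbb Q(z_t\in\cdot\mid y_{s+1:t})$.

**Lemma C.2 (Window bound).** *Let $P$ be any law of $(z_{0:t},y_{1:t})$. Suppose $c_i:=\mathrm{KL}(P_{z_{0:i},y_{1:i}}\|\mathbb Q_{z_{0:i},y_{1:i}})$ is finite for $i\le t$, and set $c_i=0$ for $i<0$. Define*

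$$\Gamma:=2(1-\rho)\sum_{j\ge0}\rho^j(c_t-c_{s-1-j}).$$

*Then the law of $(z_{s:t},y_{s+1:t})$ has relative entropy at most $\Gamma$ with respect to its law under $\mathbb Q$, and*

$$\Psi(P):=\Big(\mathbb E_P\,\mathrm{Hel}^2\big(P(z_t\in\cdot\mid y_{1:t}),\omega_t\big)\Big)^{1/2}\le2\sqrt\Gamma+\sqrt{2\beta(n)}.$$

*Proof.* By the chain rule and convexity, the quantity $e$ in Lemma C.1 for $(z_{i-1},z_i)$ is at most $c_i-c_{i-1}$. Iterating that lemma gives

$$e_s:=\mathrm{KL}(P_{z_s}\|\gamma)\le2\sum_{i=0}^s\rho^{s-i}(c_i-c_{i-1}).$$

The coefficient of $c_i-c_{i-1}$ in $\Gamma$ is $2\rho^{\max(s-i,0)}$. Thus $e_s+2(c_t-c_s)\le\Gamma$. The window law has relative entropy at most $e_s+c_t-c_s$, which proves the first claim.

Let $P'$ agree with $P$ through time $s$ and follow the model afterwards. Then $\mathrm{Hel}^2(P,P')\le c_t-c_s$. Since $\Psi(P)=\mathrm{Hel}(P_{y,z_t},P_y\otimes\omega_t)$, the triangle inequality and data processing give

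$$\Psi(P)\le\Psi(P')+2\sqrt{c_t-c_s}.$$

Under $P'$, the posterior of $z_t$ is a mixture of the laws $\mathbb Q(z_t\in\cdot\mid z_s,y_{s+1:t})$. Convexity gives $\Psi(P')^2\le2\,\mathbb E_Pg(z_s)$, where

$$g(z)=\mathbb E_{\mathbb Q}\big[\|\mathbb Q(z_t\in\cdot\mid z_s,y_{s+1:t})-\omega_t\|_{\rm TV}\,\big|\,z_s=z\big].$$

We have $\gamma(g)=\beta(n)$, so (10) gives $\Psi(P')\le\sqrt{2\beta(n)}+\sqrt{2e_s}$. Finally, $2\sqrt{c_t-c_s}+\sqrt{2e_s}\le2\sqrt\Gamma$. □

### C.3 Proof of Theorem 3.2

Write

$$a_t=\mathrm{KL}(\mathbb P_{y_{1:t}}\|\mathbb Q_{y_{1:t}}),\qquad b_t=\mathrm{KL}(\mathbb P_{z_{0:t},y_{1:t}}\|\mathbb Q_{z_{0:t},y_{1:t}}),$$

with both set to zero at negative times. These sequences are nondecreasing, and $a_t\le b_t$. Given $z_{0:T}$, the true observation law is a mixture of Gaussians with means $Hx_t$. The chain rule and convexity bound $b_T$ by the bracket in Definition 2.2. Hence $\limsup_Tb_T/T\le\mathcal E$.

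For each $t\ge n$, apply Lemma C.2 to two laws. The first is $\mathbb P$, for which $c_i=b_i$ and the posterior is $p_t:=\mathbb P(z_t\in\cdot\mid y_{1:t})$. The second draws $y_{1:t}$ from $\mathbb P$ and then draws $z_{0:t}$ from $\mathbb Q(\cdot\mid y_{1:t})$. Its posterior is $\pi_t$. For this law, $c_t=a_t$ and $c_i\ge a_i$, so replacing $c$ by $a$ can only increase $\Gamma$.

For a nonnegative nondecreasing sequence, $\sum_{t\le T}(a_t-a_{t-m})\le ma_T$. For either law, we therefore have

$$\limsup_T\frac1T\sum_{t=n}^T\Gamma_t\le2(1-\rho)\sum_{j\ge0}\rho^j(n+1+j)\,\mathcal E=2(n+\tau)\mathcal E. \tag{11}$$

Set $\chi=4\sqrt{2(n+\tau)\mathcal E}+2\sqrt{2\beta(n)}$. By comparing both posteriors with $\omega_t$, the long-run root-mean-square value of $\|\pi_t-p_t\|_{\rm TV}$ is at most $\chi$. Projection onto $\mathcal K$ does not increase the distance to $x_t$, so

$$\|\hat x_t-\mathbb E_{\mathbb P}[x_t\mid y_{1:t}]\|\le\Delta\|\pi_t-p_t\|_{\rm TV}+\mathbb E_{\mathbb P}[\|x_t-D(z_t)\|\mid y_{1:t}].$$

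Orthogonality of conditional expectation now gives $\mathrm{FE}(\hat x)\le\mathrm{FE}^\star+(\varepsilon_r+\Delta\chi)^2$.

For (4), let $A_n=\mathbb E_{\mathbb Q}\|f(z_n)-\pi_n(f)\|^2$. Revealing the state $n$ steps earlier reduces this error by at most $\Delta^2\beta(n)$ and makes all older observations redundant. Thus $0\le A_n-\mathrm{FE}^{\rm mod}\le\Delta^2\beta(n)$. With norms in $L^2(\mathbb P)$, consider the five numbers

$$\|x_t-\mathbb E_{\mathbb P}[x_t\mid y_{1:t}]\|,\quad\|f(z_t)-p_t(f)\|,\quad\|f(z_t)-\omega_t(f)\|,\quad\sqrt{A_n},\quad\sqrt{\mathrm{FE}^{\rm mod}}.$$

Their successive differences have absolute values at most

$$\|x_t-D(z_t)\|,\qquad\Delta\big(2\sqrt{\Gamma_t}+\sqrt{2\beta(n)}\big),\qquad\Delta\sqrt{\Gamma_t},\qquad\Delta\sqrt{\beta(n)}.$$

The first bound holds because subtracting a conditional mean is an $L^2$ contraction. The next two follow from Lemma C.2 and (10). Minkowski's inequality and (11) bound the left side of (4) by $\varepsilon_r+\Delta\chi$.

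For $\mathcal E>0$, take $n=\lceil\kappa\log(e/\mathcal E)\rceil$. Theorem 3.1 gives $\chi\le C'\sqrt{\kappa\mathcal E\log(e/\mathcal E)}$. For $\mathcal E=0$, let $n\to\infty$. □

## D Two sensors with a prescribed averaged Fisher matrix

We prove Theorem 4.1. A large constant $A\ge2$, depending only on $\rho_0$ and $\delta$, will be fixed in §D.3. Put $\Lambda=6A^2$. Since $M=\rho I$, we may rotate coordinates to make $F$ diagonal.

### D.1 Features with small averaged sensitivity

Pair coordinates $2i-1$ and $2i$, call them $z_i'$ and $z_i''$, and give the pair weight $\min\{\tau\lambda_{2i},1\}$. The weights sum to at least $(d_{\rm eff}-1)/2$. Greedily form disjoint groups of pairs, each with total weight in $[\Lambda,\Lambda+1]$. Write their number as $r+2$. For large $d_0$, we have $r\ge d_{\rm eff}/(4\Lambda+4)$.

Within a group $G$, let $a_i^2$ be the weights normalized to sum to one, and define

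$$u_G=\sum_{i\in G}a_iz_i'z_i'',\qquad s_G=\sum_{i\in G}a_i^2(z_i'')^2.$$

The matrix $\mathbb E_\gamma[\nabla u_G\nabla u_G^\top]$ is diagonal, with entry $a_i^2\le\tau\lambda_{2i}/\Lambda$ at both coordinates of pair $i$. Therefore

$$\sum_G\mathbb E_\gamma[\nabla u_G\nabla u_G^\top]\preceq\tau F/\Lambda. \tag{12}$$

We record four estimates under $\mathbb Q$, omitting the index $G$. Given $z''$, the feature $u$ is $\mathcal N(0,s)$. Since $\mathbb Es=1$ and $\mathbb Es^2\le3$, Jensen's inequality under the law weighted by $s$ gives $\mathbb E[se^{-\theta s}]\ge e^{-3\theta}$ for $\theta\ge0$. Consequently,

$$\mathbb E\sin^2u=\tfrac12\mathbb E(1-e^{-2s})\ge\mathbb E[se^{-s}]\ge e^{-3}. \tag{13}$$

For $0\le\epsilon\le1/10$, the bounds $\sin x\ge x-x^3/6$ for $x\ge0$ and $s^3e^{-s/2}\le11$ give

$$\mathbb E\sin(u+\epsilon s)=\mathbb E[e^{-s/2}\sin(\epsilon s)]\ge\epsilon/5. \tag{14}$$

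Let $w_m$ be the squared norm of the degree-$m$ Hermite component of $\sin u$. Then $\sum_mw_m\ge e^{-3}$ and $\sum_mmw_m\le\mathbb E\|\nabla u\|^2=2$. Jensen's inequality and $2e^3<41$ give

$$\mathbb E[\sin u(z_0)\sin u(z_t)]=\sum_mw_m\rho^{tm}\ge e^{-3}\rho^{41t}. \tag{15}$$

Finally, $u\pm\epsilon s$ is a constant plus a degree-two Hermite polynomial of variance at most two. Thus

$$\mathbb E\big[(u\pm\epsilon s)(z_t)-(u\pm\epsilon s)(z_0)\big]^2\le4(1-\rho^{2t})\le8t/\tau. \tag{16}$$

### D.2 The decoder, sensors, and systems

Collect $\sin u_G$ for the first $r$ groups into $q\in[-1,1]^r$. Call its values on the last two groups $v_1$ and $v_2$. With $g=A/\sqrt\tau$, define

$$h_j^0=g\Big(\frac{qq^\top}{\sqrt r},\ \frac{v_jq}{\sqrt r},\ v_{3-j}\Big),\qquad\varphi=\frac{v_1v_2}{(\mathbb E_\gamma v_1^2\,\mathbb E_\gamma v_2^2)^{1/2}}.$$

By (13), $|\varphi|\le e^3$, and $\mathbb E_\gamma\varphi^2=1$. The Jacobian of $h_j^0$ with respect to $(q,v_1,v_2)$ has squared operator norm at most $6g^2$. By (12), $F_j^0:=\mathbb E_\gamma[J_{h_j^0}^\top J_{h_j^0}]\preceq F$.

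Let $\Sigma_j$ change the sign of every $z_i'$ in the groups defining $q$ and $v_j$. It preserves $\gamma$ and $h_j^0$ and negates $\varphi$. Both $F$ and $F_j^0$ commute with $\Sigma_j$. Hence $F-F_j^0\succeq0$ has an orthonormal eigenbasis with $\Sigma_je_i=\pm e_i$. The channel $\cos(e_i^\top z)$ is invariant under $\Sigma_j$, and its averaged Fisher matrix is a positive multiple of $e_ie_i^\top$. Appending suitable multiples of these $k$ channels gives a bounded, $\Sigma_j$-invariant map $h_j$ whose averaged Fisher matrix is exactly $F$.

Set

$$D(z)=\big(\varphi(z),\ \sigma h_1(z),\ \sigma h_2(z),\ \sigma\tanh z\big),\qquad R=\sigma^2I,$$

where $\tanh$ acts coordinatewise, and let $H_j$ select the coordinates $\sigma h_j$. Choose $\sigma>0$ so small that all coordinates after the first have total squared norm at most $\delta/2$. The decoder is smooth and injective, its range has diameter at most $2e^3+1<42$, and $\bar F(H_j)=F$.

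For a small $\epsilon>0$ chosen below, let $S_j^\pm$ be the linear map $z_i'\mapsto z_i'\pm\epsilon a_iz_i''$ on the group defining $v_j$, leaving all other coordinates fixed. Obtain $\mathbb P_j^\pm$ by applying $S_j^\pm$ to a model trajectory and decoding. Its latent transition matrix is $\rho I$, and its noise covariance is $(1-\rho^2)S_j^\pm(S_j^\pm)^\top$.

Since $\det S_j^\pm=1$ and $\|S_j^\pm\|_F^2=k+\epsilon^2$, the initial state and each transition contribute relative entropy $\epsilon^2/2$. Thus $\varepsilon_r=0$ and $\mathcal E=\epsilon^2/2$. The only feature that changes is $v_j$, which becomes $\sin(u\pm\epsilon s)$ in terms of the model trajectory. The groups remain independent. For small $\epsilon$, Pinsker's inequality gives $|\mathbb E\varphi^2-1|\le\delta/2$, and so $\mathbb E\|x_t\|^2\le1+\delta$.

### D.3 Tracking and resolving the common sign

We use sensor $H_j$ under $\mathbb P_j^+$ or $\mathbb Q$ and divide its observations by $\sigma$. Split time into consecutive windows of length $\ell=\lceil\tau/A\rceil$. Then

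$$g\sqrt\ell\ge\sqrt A,\qquad\ell-1<\tau/A,\qquad\rho_0/2\le\rho^\ell\le e^{-1/A}.$$

Put $b=e^{-3}(\rho_0/2)^{41}$. Call a window $I$ ending at time $t$ *regular* if

$$\frac1\ell\sum_{t'\in I}\|q_{t'}-q_t\|^2\le\frac{9r}A,\qquad\|q_t\|^2\ge\frac{br}2,\qquad q_t^\top q_{t-\ell}\ge\frac{br}2,$$

and the window average of the noise in the matrix channel has operator norm at most $3\sqrt{r/\ell}$.

The first three conditions concern sums of $r$ independent bounded variables, with means controlled by (16), (13), and (15). Hoeffding's inequality applies to each. An $r\times r$ standard Gaussian matrix has norm above $3\sqrt r$ with probability at most $e^{-r/2}$ [4]. A window therefore fails to be regular with probability at most $4e^{-4c_1r}$, for some $c_1=c_1(A,\rho_0)>0$. Set

$$\epsilon=e^{-c_1r},\qquad n=\lceil e^{3c_1r}\rceil.$$

Any $n$ consecutive windows are all regular except with probability at most $8e^{-c_1r}$. Work on this event, and condition on the path of $q$ and the matrix-channel observations. These are independent of $v_1$, $v_2$, and the other observation noises.

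**Recovering $q$ up to sign.** The window average of the matrix channel, multiplied by $\sqrt r/g$, is within $9r/\sqrt A$ of $q_tq_t^\top$ in operator norm. Movement of $q$ contributes at most $6r/\sqrt A$, and noise contributes at most $3r/\sqrt A$. Let $\hat q\in[-1,1]^r$ make $\hat q\hat q^\top$ closest to this average. Writing the difference as the symmetrized product of $\hat q-q_t$ and $\hat q+q_t$ gives

$$\tfrac12\|\hat q-q_t\|\,\|\hat q+q_t\|\le\|\hat q\hat q^\top-q_tq_t^\top\|_{\rm op}\le18r/\sqrt A.$$

Hence $\hat q$ is within $6A^{-1/4}\sqrt r$ of $q_t$ or $-q_t$.

Choose the signs so that successive estimates have a positive inner product. If $12A^{-1/4}<b/2$, regularity forces one common sign $\varsigma$, with $\|\hat q-\varsigma q_t\|\le6A^{-1/4}\sqrt r$ in all $n$ windows.

**Recovering $v_j$ up to the same sign.** Let $\bar y_I$ be the window average of the channel $gv_jq/\sqrt r$, and set

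$$\tilde v_I:=\frac{\sqrt r\,\hat q^\top\bar y_I}{g\|\hat q\|^2}=\frac\varsigma\ell\sum_{t'\in I}c_{t'}v_{j,t'}+\zeta_I,\qquad c_{t'}=\frac{\varsigma\hat q^\top q_{t'}}{\|\hat q\|^2}.$$

For large $A$, we have $\|\hat q\|^2\ge br/4$. The noises $\zeta_I$ are conditionally independent centered Gaussians with variance at most $4/(Ab)$. Regularity also gives

$$\frac1\ell\sum_{t'\in I}|c_{t'}-1|\le\frac2{\sqrt b}\big(3A^{-1/2}+6A^{-1/4}\big).$$

Together with (16), this shows that $\varsigma\tilde v_I$ estimates $v_j$, at any time from $t$ to $t+\ell-1$, with root-mean-square error $O(A^{-1/4})$. The implied constant depends only on $\rho_0$. The window average of the direct channel, divided by $g$, estimates $v_{3-j}$ with error $O(A^{-1/2})$.

Clip both estimates to $[-1,1]$ and substitute them into $\varphi$. Now fix $A$ large enough that the preceding requirements hold, that the last displayed bound is at most $1/2$, and that this estimate of $\varphi$ has mean-squared error at most $\delta/4$ when $\varsigma$ is known.

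**Resolving the sign.** Under $\mathbb P_j^+$, estimate $\varsigma$ by the sign of $\sum_I\tilde v_I$. By (14), the conditional mean of $\varsigma\sum_I\tilde v_I$ is at least $n\epsilon/10$. The Hermite expansion gives $|\operatorname{Cov}(v_{j,t},v_{j,t'})|\le\rho^{|t-t'|}$. Since $\rho^\ell\le e^{-1/A}$ and $\ell^{-1}\sum_{t'\in I}|c_{t'}|\le3/2$, the conditional variance is at most $C_An$, where $C_A$ depends only on $A$ and $\rho_0$. Chebyshev's inequality bounds the probability of a wrong sign by

$$100C_A/(n\epsilon^2)\le100C_Ae^{-c_1r}.$$

### D.4 Proof of Theorem 4.1

Take $c=c_1/(4\Lambda+4)$, so that $\epsilon^2\le e^{-cd_{\rm eff}}$ and $n\ge e^{cd_{\rm eff}}$. The estimate of $\varphi$ is bounded. We can therefore choose $d_0$ so large that $\epsilon$ is as small as required above and the two failure events add at most $\delta/4$ to its mean-squared error. Estimating the other physical coordinates by zero adds at most $\delta/2$.

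**(a)** Under $\mathbb P_j^+$, use the last $n$ completed windows. This gives error at most $\delta$ at all sufficiently late times, so $\mathrm{FE}^\star(H_j)\le\delta$. Under $\mathbb P_j^-$, reverse the sign test. The map $\Sigma_{3-j}$ preserves the latent law of $\mathbb P_j^\pm$ and the observations of $H_{3-j}$, and it negates $\varphi$. The conditional mean of $\varphi$ given these observations is therefore zero. Thus $\mathrm{FE}^\star(H_{3-j})\ge\mathbb E\varphi^2\ge1-\delta$.

**(b)** We have $\Sigma_jS_j^+\Sigma_j=S_j^-$. For sensor $H_j$, the process $(y_t,\varphi(z_t))$ under $\mathbb P_j^-$ consequently has the law of $(y_t,-\varphi(z_t))$ under $\mathbb P_j^+$. For any estimate $\hat\varphi$, apply $\|\hat\varphi-\varphi\|+\|\hat\varphi+\varphi\|\ge2\|\varphi\|$ in the time-averaged $L^2(\mathbb P_j^+)$ norm and take the upper limit.

**(c)** Under either system, $N$ consecutive states have relative entropy $N\epsilon^2/2$ with respect to the model. By Pinsker's inequality and the triangle inequality, their laws under $\mathbb P_1^+$ and $\mathbb P_2^+$ are within total variation $\epsilon\sqrt N\le\delta$. By (a), the better sensors differ. The two probabilities of a wrong selection therefore sum to at least $1-\delta$.

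**(d)** Both maps $\Sigma_j$ preserve the latent law under $\mathbb Q$, so the symmetry argument in (a) gives $\mathrm{FE}^\star(H_j)\ge1$. If $z_0$ is known, aligning the first estimate with $q_0$ fixes $\varsigma=1$, and no sign test is needed. Before the first window ends, use $\varphi(z_0)$, whose error is controlled by (16) in the same way. This estimator has error at most $\delta$ for all $t\le n\ell$. The Bayes filter given $z_0$ does at least as well. □
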